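# Exact Almost Sure Loss and a Phase Transition for Maximum Approximate Likelihood Estimation in the Accelerated Failure Time Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum approximate Bernstein likelihood estimator of degree $m\sim c_0n^{1/\rho}$ is studied in the accelerated failure time model. Guan (2019) states the bound $(\log\log n)^\alpha/n$, $\alpha>1$, for its chi-square loss. For regular Case 1 and Case 2 designs, the loss is determined here almost surely, with its constant, for every $\rho>0$. It has a phase transition at $\rho=3/2$ and always exceeds the stated bound. For the regression coefficients the bound can be improved. With interval-censored data and $\rho>2$, it holds with $\alpha=1$ and the efficient constant. If $\rho>3/2$, some times are observed exactly, and the baseline density is positive up to its endpoint, it becomes $(\log\log n)^2/n^2$.

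**Key Words and Phrases:** Accelerated Failure Time Model; Bernstein Polynomial; Chernoff Distribution; Interval Censoring; Law of the Iterated Logarithm; Phase Transition.

## 1 Introduction

The error of a growing working model need not be proportional to its number of parameters. In the Bernstein polynomial model of degree $m$ (Guan, 2016), two features limit the ability to fit noise. The beta components smooth over a distance of order $m^{-1/2}$. The fitted distribution function is also monotone, which pools interval-censored observations over a distance of order $n^{-1/3}$. The error depends on which distance is larger.

Guan (2019) used this model in accelerated failure time (AFT) regression. Theorem 4 of that paper states that, if the baseline density can be approximated at rate $m^{-\rho/2}$ and $m=c_0n^{1/\rho}$, then a chi-square type loss satisfies
$$D^2=O\{(\log\log n)^\alpha/n\}\quad\text{almost surely, for all }\alpha>1.\tag{1}$$
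The same bound is deduced for the squared error of the regression coefficients with uncensored data. The proof applies the law of the iterated logarithm at a fixed parameter and then uses it at the maximizer. We show that (1) is false and replace it, for interval-censored data, by an exact limit for every $\rho$. We also prove bounds stronger than (1) for the regression coefficients.

Three groups of earlier works are closest to this paper. The first concerns mixtures. Ghosal (2001) bounded the rate of Bernstein sieve density estimators. Vinayak et al. (2019) found the scale $\sqrt{m\log n}$ in binomial mixtures, through a coefficient bound which Lemma 1(b) sharpens. Zhang & Volgushev (2026) showed that the likelihood ratio in Gaussian and Poisson mixtures diverges unless the mixing law has finite support.

The second concerns censored linear regression. Murphy et al. (1999) and Groeneboom & Hendrickx (2018) give rates, and efficient or nearly efficient estimators, for current status data. Ding & Nan (2011) treat spline sieves under right censoring. The rate $1/n$ for errors with a discontinuous density is known from Smith (1994).

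The third concerns isotonic estimators, whose integrated errors involve Chernoff's distribution (Groeneboom, 1989; Durot, 2007). To our knowledge, none of these works gives the exact loss of a smooth monotone likelihood estimator with estimated regression coefficients, or describes the transition.

Several tools are borrowed. Reading the loss from a concave variational problem is in the spirit of Chatterjee (2014). Differentiating a subadditive limit is a standard device in statistical mechanics. The dimension count in Lemma 1(c) follows the idea of Landau & Pollak (1962).

## 2 Methodology

Let $X\in\mathbb R^d$ have distribution $H$. The AFT model says that $T^0=Te^{-\gamma_0^\top X}$ is independent of $X$, with density $f_0$ and distribution function $F_0$. Time is scaled so that the Bernstein model lives on $[0,1]$.

The $n$ subjects are independent and identically distributed. A subject belongs to Case $\Delta=k$ with probability $\rho_k$, $k=0,1,2$, independently of $(X,T)$. In Case 0 we observe $(X,T)$. Otherwise there are examination times $U_1$, or $U_1<U_2$, independent of $T$ given $(X,\Delta)$. We then observe $X$, these times, and the interval $(Y_1,Y_2]$ of the resulting partition of $(0,\infty)$ that contains $T$.

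Put $b_{mj}(t)=\binom mjt^j(1-t)^{m-j}$. For $p$ in the probability simplex $\mathbb S_m$, let $f_m(t;p)=(m+1)\sum_{j=0}^mp_jb_{mj}(t)$ on $[0,1]$ and zero elsewhere. Its distribution function is $F_m(t;p)$, and we call the set of these functions the sieve. The estimator $(\hat\gamma,\hat p)$ is any maximizer over $\mathbb G\times\mathbb S_m$ of
$$\sum_{\Delta_i=0}\log\{e^{-\gamma^\top X_i}f_m(T_ie^{-\gamma^\top X_i};p)\}+\sum_{\Delta_i>0}\log\{F_m(Y_{2i}e^{-\gamma^\top X_i};p)-F_m(Y_{1i}e^{-\gamma^\top X_i};p)\}.$$
The fitted baseline functions are $\hat f$ and $\hat F$.

For a censored subject put $V_l=U_le^{-\gamma_0^\top X}$, with $U_0=0$ and $U_{\Delta+1}=\infty$, and define
$$\xi_l=\frac{1(U_{l-1}<T\le U_l)}{F_0(V_l)-F_0(V_{l-1})}-\frac{1(U_l<T\le U_{l+1})}{F_0(V_{l+1})-F_0(V_l)},\qquad \mathsf Au=\sum_{l=1}^\Delta\xi_l\,u(X,V_l).$$
Write $\delta=\gamma-\gamma_0$ and $v_\delta=ve^{-\delta^\top x}$. The likelihood ratio of $(\gamma,F)$ to the truth for this subject is $1+r_{\gamma,F}$, where
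$$r_{\gamma,F}=\mathsf A[F(v_\delta)-F_0(v)].\tag{2}$$
Let $Q=\mathrm E\sum_{l=1}^\Delta1\{(X,V_l)\in\cdot\}$, with second marginal $\nu$. Let $w$ be the density of the measure $\mathrm E\sum_{l=1}^\Delta\xi_l^21(V_l\in\cdot)$. For current status data, $w=\nu'/\{F_0(1-F_0)\}$.

The transition is described by a Gaussian problem. Let $W$ be Brownian motion and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ law, $\sigma\ge0$. Let $\mathcal C_{\sigma,B}$ consist of the convolutions $G=\varphi_\sigma*e$, where $|e|\le B$ and $s+e(s)$ is nondecreasing on $\mathbb R$. Let $\hat G_{B,L}$ maximize $\int_0^LG\,dW-\frac12\int_0^LG^2$ over this class, and set
$$\Phi(\sigma)=\lim_{B\to\infty}\lim_{L\to\infty}\frac1L\,\mathrm E\int_0^L\hat G_{B,L}^2.\tag{3}$$

## 3 Asymptotic Results

Throughout, $m\sim c_0n^{1/\rho}$ with $c_0>0$, and two assumptions are in force.

**(A.1)** $X$ is bounded, $\mathrm{Var}(X)$ is positive definite, and $\mathbb G$ is compact with $\gamma_0$ in its interior.

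**(A.2)** $f_0$ is a density on $[0,1]$ bounded away from zero. For each $m$ there is $p_0\in\mathbb S_m$ such that $\sup_{[0,1]}|f_m(\cdot;p_0)/f_0-1|=O(m^{-\rho/2})$.

In particular, $f_0$ is continuous. A positive density that is Hölder smooth of order $\rho$ satisfies (A.2) (Lorentz, 1963).

**Proposition 1.** *The limits in (3) exist, and $\Phi$ is strictly positive and bounded on $[0,\infty)$. Moreover $\Phi(0)=4^{2/3}\mathrm E\mathbb Z^2$, where $\mathbb Z=\arg\min_{s\in\mathbb R}\{W(s)+s^2\}$ has Chernoff's distribution.*

The examination times are subject to the following conditions.

**Condition 1.** The $V_l$, $1\le l\le\Delta$, lie in $[a,b]\subset(0,1)$ and have a uniformly bounded joint density given $(X,\Delta)$. In Case 2, $V_2-V_1$ is bounded away from zero.

**Condition 2.** The density of $\nu$ lies between two positive multiples of $(v-a)^{\beta_1}(b-v)^{\beta_2}$, where $\beta_1,\beta_2\in[0,1]$. Also $Q\ge H_0\otimes\mathrm{Leb}|_{[a_0,b_0]}$ for some $a_0<b_0$ and some measure $H_0$ not concentrated on an affine hyperplane.

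The distances of Guan (2019) are $D_k^2=\mathrm E(r_{\gamma,F_m}^2\mid\Delta=k)$ for $k=1,2$, with the true survival function evaluated at $\gamma_0$ throughout, and
$$D_0^2=\delta^\top\mathrm E(XX^\top)\delta+\int\!\!\int_0^1\Big\{\frac{f_m(te^{-\delta^\top x};p)}{f_0(t)}-1\Big\}^2f_0(t)\,dt\,dH(x).$$
The loss in (1) is $D^2=\sum_k\rho_kD_k^2(\hat\gamma,\hat p)$. Define
$$\kappa(v)=\{w(v)f_0(v)^2\}^{1/3},\qquad\omega=\frac1\pi\int_a^b\frac{dv}{\sqrt{v(1-v)}}.$$

**Theorem 2.** *Suppose that $\rho_0=0$ and Conditions 1 and 2 hold. Then, almost surely:*

*(i) if $\rho<3/2$,*
$$n^{2/3}D^2\to4^{2/3}\,\mathrm E\mathbb Z^2\int_a^b\kappa(v)\,dv;$$

*(ii) if $\rho=3/2$,*
$$n^{2/3}D^2\to\int_a^b\kappa(v)\,\Phi\Big(\kappa(v)\sqrt{v(1-v)/c_0}\Big)\,dv;$$

*(iii) if $\rho>3/2$,*
$$\frac{nD^2}{\sqrt{m\log n}}\to\omega\sqrt{1-\frac3{2\rho}}.$$

**Remark 1.** Take $f_0\equiv1$, $\gamma_0=0$, $\mathbb G=[-1/4,1/4]$, and $X=\pm1$ with equal probabilities. Let all data be current status, with $U_1$ uniform on $[1/4,3/4]$ and independent of $X$. The hypotheses of Guan's Theorem 4 for Case 1 data and those of Theorem 2 both hold, for every $\rho$. Since $nD^2$ grows like a power of $n$, (1) fails for every $\rho$ and $\alpha$.

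**Remark 2.** If $\rho_0=0$, the data and the loss involve $F_0$ only on $[a,b]$, so it may be modified elsewhere. Theorems 2 and 3 therefore cover any baseline on $(0,\infty)$ with a positive smooth density, such as the Weibull.

For $\rho_0=0$ put $\dot\ell=-\mathsf A[xvf_0(v)]$. Let $\mathsf A\psi^*$ be its componentwise projection on $\mathsf AL^2(\nu)$. The efficient score is $\ell^*=\dot\ell-\mathsf A\psi^*$, and the efficient information is $\mathcal I=\mathrm E(\ell^*\ell^{*\top})$.

**Theorem 3.** *Under the conditions of Theorem 2, let $\rho>2$ and let $\psi^*$ have bounded variation. Then $\mathcal I$ is positive definite and, almost surely,*
$$\hat\gamma-\gamma_0=\mathcal I^{-1}\frac1n\sum_{i=1}^n\ell_i^*+o(n^{-1/2}),\qquad\limsup_{n\to\infty}\frac{n|\hat\gamma-\gamma_0|^2}{2\log\log n}=\lambda_{\max}(\mathcal I^{-1}).$$
*In particular, $\sqrt n(\hat\gamma-\gamma_0)\to N(0,\mathcal I^{-1})$ in distribution.*

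**Remark 3.** For current status data, $\psi^*(v)=-vf_0(v)\mathrm E(X\mid V_1=v)$. The theorem allows this function to jump, as it does in a two-sample design with uniform examination times and $\gamma_0\ne0$. If $(V_l)$ is independent of $X$ in each case, then $\psi^*(v)=-vf_0(v)\mathrm EX$ for any mixture of Cases 1 and 2.

**Theorem 4.** *Suppose that $\rho_0>0$, $\rho>3/2$, and Condition 1 holds for the censored subjects, if any. Then $|\hat\gamma-\gamma_0|=O_P(1/n)$. Almost surely, for some constant $C$,*
$$|\hat\gamma-\gamma_0|^2=O\{(\log\log n)^2/n^2\},\qquad D^2=O\{\sqrt m(\log n)^C/n\}.$$

## 4 Concluding Remarks

With interval-censored data, the smoothing of the beta components determines the loss below degree $n^{2/3}$, and monotonicity determines it above that degree. Iterated logarithm rates belong to the regression coefficients rather than to the whole fit.

Our conditions on the design and on the positivity of $f_0$ are stronger than those of Guan (2019), but (1) already fails under them. Data-driven degrees and Case 2 designs with arbitrarily close examinations are not covered. When $\rho_0>0$ we give only an upper bound for $D^2$.

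## 5 Appendix

The true and empirical laws are $P$ and $\mathbb P_n$, and $\|\cdot\|$ is the $L^2(P)$ norm. Constants $c,C>0$ are nonrandom and may change. Random bounds hold almost surely for all large $n$. The symbol $\tilde O$ ignores powers of $\log n$, and *negligible* means $O(n^{-A})$ for every $A$. To *clip* a number to an interval is to replace it by the nearest point of the interval.

Write $\hat\delta=\hat\gamma-\gamma_0$, $\hat v=v_{\hat\delta}$ and $\hat r=r_{\hat\gamma,\hat F}$. Under Condition 1 all interval probabilities are bounded below. Hence the $\xi_l$ are bounded, $w\asymp\nu'$, and
$$P\mathsf Au=0,\qquad\|\mathsf Au\|^2\asymp\int u^2dQ.\tag{4}$$
When $\rho_0=0$ we have $D^2=\|\hat r\|^2$.

### 5.1 Proof of Proposition 1

Integration by parts and smooth approximation of $W$ give a continuity property. On sets of functions with bounded supremum and variation, $\int_0^LG\,dW$ is jointly continuous in $G\in L^1$ and in $W$, for uniform convergence to a continuous path. Maximizers therefore exist by Helly's theorem. For $\lambda>0$ let
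$$\Psi_{B,L}(\sigma,\lambda)=\frac1L\mathrm E\max_{G\in\mathcal C_{\sigma,B}}\Big\{\int_0^LG\,dW-\frac\lambda2\int_0^LG^2\Big\}.$$
The quantity $L\Psi_{B,L}$ is subadditive in $L$ and nondecreasing in $B$, so $\Psi=\lim_B\lim_L\Psi_{B,L}$ exists.

Since $G(s)+s$ is nondecreasing, on a unit interval $I$ we have
$$\Big|\int_IG\,dW\Big|\le C\,\mathrm{osc}_I(W)\,(1+\sup_I|G|).$$
Also $\sup_I|G|$ is at most $2$ plus the integral of $|G|$ over the two adjacent unit intervals. Using $|G|\le B$ on the end intervals gives $\Psi_{B,L}\le C(1+1/\lambda+B/L)$ for $L\ge1$. Thus $\Psi\le C(1+1/\lambda)$.

The maximum is convex in $\lambda$. After multiplication by $\lambda$ it equals the maximum of $\int G\,dW-\frac12\int G^2$ over $\lambda\mathcal C_{\sigma,B}$. This is concave in $\lambda$ because the class is convex. Both properties pass to each limit, and together they force differentiability in $\lambda$. Now $-\mathrm E\int_0^L\hat G_{B,L}^2/(2L)$ is a subgradient of $\Psi_{B,L}$ at $\lambda=1$. Hence (3) exists and
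$$\Phi(\sigma)=-2\,\partial_\lambda\Psi(\sigma,1)\le4\Psi(\sigma,1/2)\le C.$$

For positivity, let $\chi\ge0$ be a smooth bump in $(0,1)$. Take $e=\eta\sum_k\pm\chi(\cdot-k)$, with the signs of $\int_0^L(\varphi_\sigma*\chi)(s-k)\,dW(s)$. For small $\eta$ this is admissible and gives $\Psi(\sigma,1)\ge c_\sigma\eta-C\eta^2>0$. Brownian scaling gives $\Psi(\sigma,\lambda)=\lambda^{-1/3}\Psi(\lambda^{2/3}\sigma,1)$, which tends to zero as $\lambda\to\infty$. By convexity the derivative at 1 is strictly negative.

Finally let $\sigma=0$. Let $G_\infty(s)+s$ be the slope of the greatest convex minorant of $W(s)+s^2/2$ on $\mathbb R$, and let $R\ge0$ be the gap between this function and its minorant. The pair $(G_\infty,R)$ is stationary. It is square integrable, since $G_\infty(0)$ has the law of $4^{1/3}\mathbb Z$ (Groeneboom, 1989) and $R(0)\le-\min_s\{W(s)+s^2/2\}$.

We have $dW=G_\infty ds+dR$, and the slope is locally constant where $R>0$. The objective at $G$ minus the objective at $G_\infty$ is therefore
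$$-\frac12\int_0^L(G-G_\infty)^2-\int_0^LR\,d\{G(s)+s\}+\big[(G-G_\infty)R\big]_0^L.$$
Compare $\hat G_{B,L}$ with $G_\infty$ clipped to $[-B,B]$. This gives
$$\limsup_{L\to\infty}\frac1L\mathrm E\int_0^L(\hat G_{B,L}-G_\infty)^2\le\mathrm E\big[\{G_\infty(0)^2+2R(0)\}1\{|G_\infty(0)|\ge B\}\big].$$
The right side vanishes as $B\to\infty$, so $\Phi(0)=\mathrm EG_\infty(0)^2$. ∎

### 5.2 Two Preliminary Lemmas

We use the angle $\phi\in[0,\pi]$ defined by $t=\sin^2(\phi/2)$. Polynomials in $t$ are cosine polynomials of the same degree in $\phi$. Let $\Pi_k$ be the Fourier partial sum of degree $k$. Put $K=\lceil\sqrt{m\log n}\rceil$ and $\varepsilon=\sqrt{K/n}$.

**Lemma 1.** *(a) Let $f=\sum_jc_jb_{mj}$ with $c_j\ge0$, and put $t'=\frac12+(t-\frac12)/\cosh(k/m)$. Then*
$$\int_0^\pi(f-\Pi_kf)^2d\phi\le2e^{-k^2/m}\int_0^\pi f(t')^2d\phi,\qquad\|f-\Pi_kf\|_\infty\le2\sqrt m\,e^{-k^2/(2m)}\|f\|_\infty.$$

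*(b) For each $\eta>0$, if $q=\sum_jc_jb_{mj}$ has degree at most $k\le c_\eta m$, then*
$$\max_j|c_j|\le C_\eta e^{(1+\eta)k^2/(2m)}\|q\|_\infty.$$

*(c) Fix $\eta>0$ and an angular interval of length $l$. For large $k$ there is a space of dimension at most $(l+\eta)k/\pi$ that approximates every polynomial $q$ of degree at most $k$ uniformly on this interval. The error is at most $C_Ak^{-A}\|q\|_\infty$ for every $A$.*

*Proof.* At $t=\sin^2\{(\phi+iy)/2\}$ we have $|t|=(\cosh y-\cos\phi)/2$ and $|t|+|1-t|=\cosh y$.

(a) For $y=k/m$, the modulus of $f$ at the angle $\phi\pm iy$ is at most $\cosh^m(y)f(t')\le e^{my^2/2}f(t')$. Parseval's identity on these two lines gives the first bound. Cauchy–Schwarz over the at most $2m$ remaining frequencies gives the second.

(b) The cases $j=0,m$ are immediate. Otherwise put $x=j/m$, $z=1-x+xe^{i\theta}$ and $t=xe^{i\theta}/z$. Then $z^mq(t)=\sum_lc_lb_{ml}(x)e^{il\theta}$ and $\cosh y=1/|z|$, where we take $y\ge0$. Since $|q(t)|\le e^{ky}\|q\|_\infty$,
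$$|c_j|b_{mj}(x)\le\|q\|_\infty\sup_y\frac{e^{ky}}{\cosh^{(1-\eta')m}y}\int_{-\pi}^\pi|z|^{\eta'm}\frac{d\theta}{2\pi}.$$
For small $\eta'$ and $k/m$, the supremum is at most $e^{(1+\eta)k^2/(2m)}$. As $|z|^2=1-4x(1-x)\sin^2(\theta/2)$, the integral is at most $C_\eta\{mx(1-x)\}^{-1/2}$. Stirling's formula gives $b_{mj}(x)\ge c\{mx(1-x)\}^{-1/2}$.

(c) Multiply $q$ by a smooth cutoff that equals one on the interval and is supported in an interval of length $l+\eta/2$. Expand the product in a Fourier series of that period. The coefficient at a frequency $s$ with $|s|>k$ is at most $C_Ak\|q\|_\infty(|s|-k)^{-A}$. Retain the frequencies $|s|\le k+\sqrt k$. ∎

By (a) with $k=C_AK$, the sieve densities have uniform $n^{-A}$-nets of size $\exp(C_AK\log n)$. Bernstein's inequality and a union bound give
$$|(\mathbb P_n-P)\varphi|=\tilde O(\varepsilon\|\varphi\|+\varepsilon^2\|\varphi\|_\infty+n^{-2})\tag{5}$$
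uniformly over any class with a uniform $n^{-2}$-net of size $\exp\{\tilde O(K)\}$. The classes to which we apply (5) have such nets. They are indexed by $\gamma$, a sieve density and $O(K)$ further bounded coordinates, with Lipschitz constants polynomial in $n$.

**Lemma 2.** *Let $d_H$ be the Hellinger distance between the fitted and true laws of one observation. If $\rho>3/2$, then $d_H^2=O(\varepsilon^2\log n)$. Under the conditions of Theorem 2, $|\hat\delta|\le CD\le Cd_H\le Cn^{-1/3}$. If $\rho_0>0$, then $|\hat\delta|\le Cd_H^2$.*

*Proof.* At $(\gamma_0,p_0)$ the likelihood ratio of one subject has mean one and is uniformly $1+O(n^{-1/2})$. The reciprocal of the full likelihood ratio thus has bounded mean. By Markov's inequality and Borel–Cantelli, the maximized ratio is eventually at least $n^{-2}$.

We use Theorem 1 of Wong & Shen (1995), in which the $c_i$ are universal. If the Hellinger bracketing entropy $\mathcal H$ satisfies
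$$\int_{s^2/2^8}^{\sqrt2s}\mathcal H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,s^2,$$
then, with probability at least $1-4e^{-c_2ns^2}$, all densities at distance at least $s$ from the truth have likelihood ratio below $e^{-c_1ns^2}$.

The nets above and a polynomially fine grid for $\gamma$ give $\mathcal H(n^{-2})=O(K\log n)$. For exact observations, the moving endpoint is covered by a strip of height $Cm$ and width of the order of the mesh. This proves the first bound.

Under Condition 1, the functions $F(v_\delta)$, with $F$ any distribution function, have $L^4(Q)$ bracketing entropy at most $C/s$ at scale $s$. To see this, combine the bound $C/s$ for bounded monotone functions (van der Vaart & Wellner, 1996, Theorem 2.7.5) with a grid of mesh $s^4$ for $\delta$. When $\rho_0=0$, the averages of the model densities with the true density are bounded below, so they have $\mathcal H(s)\le C/s$. Their likelihood ratios are at least the square roots of the original ones, and their Hellinger distances are comparable. Hence $d_H\le Cn^{-1/3}$. Since likelihood ratios are bounded, $D\le Cd_H$.

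Put $u(x,v)=\hat F(\hat v)-F_0(v)$ and $s=\min\{\hat\delta^\top(x'-x),\frac12\log(b_0/a_0)\}$. If $s>0$ and $a_0\le v\le\sqrt{a_0b_0}$, monotonicity of $\hat F$ gives
$$u(x,v)-u(x',ve^s)\ge F_0(ve^s)-F_0(v)\ge cs.$$
Square and integrate over $v$ and $H_0\otimes H_0$. With (4) and compactness this gives $D^2\ge c|\hat\delta|^2$.

For the last assertion let $f^{(s)}$ be the density of $e^{-s}T^0$. Given $X=x$, the true and fitted densities of $Te^{-\hat\gamma^\top x}$ are $f^{(\hat\delta^\top x)}$ and $\hat f$. Comparing supports shows that the squared Hellinger distance between $f^{(s)}$ and $f^{(s')}$ is at least $c|s-s'|$ for bounded $s,s'$. With $X'$ an independent copy of $X$, the triangle inequality gives $d_H^2\ge c\,\mathrm E|\hat\delta^\top(X-X')|\ge c|\hat\delta|$. ∎

### 5.3 Proof of Theorem 2(i) and (ii)

Put $h=n^{-1/3}$.

**Lemma 3.** *Let a uniformly bounded class have $L^4(P)$ bracketing entropy at most $C/s$ at scale $s$. For fixed $\eta\in(0,1)$, all its members with $P|\varphi|\le\eta h$ satisfy*
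$$|(\mathbb P_n-P)\varphi|\le C\eta^{1/12}(h^2+h\|\varphi\|).$$

*Proof.* Cover these members by $\exp(C\eta^{1/4}/h)$ bounded brackets of $L^4$ size $\eta^{-1/4}h$. Let $d_k$ be the width of the $k$th bracket and choose one such member $\varphi_k$ in it. For any other, Hölder's inequality gives
$$\|\varphi-\varphi_k\|\le(2\eta h)^{1/3}(\eta^{-1/4}h)^{2/3}\le s:=2\eta^{1/6}h.$$
Put $M=h^{3/5}$, so that $Pd_k1(d_k>M)\le h^4/(\eta M^3)=o(h^2)$. Bernstein's inequality gives, simultaneously in $k$,
$$|(\mathbb P_n-P)\varphi_k|+(\mathbb P_n+P)d_k1(d_k>M)\le C\eta^{1/8}(h^2+h\|\varphi_k\|).$$
It remains to treat the differences $\varphi-\varphi_k$ clipped to $[-M,M]$. By the bracketing maximal inequality (van der Vaart & Wellner, 1996, Lemma 3.4.2), the expected supremum of $|\mathbb P_n-P|$ over them is at most
$$C\{\sqrt{s/n}+M/(sn)\}\le C\eta^{1/12}h^2+o(h^2).$$
By the bounded differences inequality, the supremum exceeds its mean by at most $CM\sqrt{\log n/n}=o(h^2)$. ∎

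The entropy bound in the proof of Lemma 2 extends to functions of bounded variation, and to Lipschitz functions of finitely many such classes. This covers every use of Lemma 3 below.

Put $t_j=j/(m+1)$. Sieve elements are exactly the functions $\sum_j\pi_jb_{m+1,j}$ with $0=\pi_0\le\dots\le\pi_{m+1}=1$, where $\pi_j=\sum_{l<j}p_l$. Since $mh^2\ge c$, Hoeffding's inequality gives
$$\sum_{|t_j-t|\ge xh}b_{m+1,j}(t)\le Ce^{-x}.\tag{6}$$
Let $F^\sharp=\sum_jF_0(t_j)b_{m+1,j}$. Continuity of $f_0$ gives $\|F^\sharp-F_0\|_\infty=o(h)$. Define
$$\mathcal G_B=\Big\{\sum_je_jb_{m+1,j}:\ |e_j|\le Bh,\ F_0(t_j)+e_j\text{ is nondecreasing in }j\Big\}.$$

*Step 1: truncation of the coefficients.* Let $I_k=(kh,(k+1)h]$ and $N_k=h^{-1}\sup_{I_k}|\hat F-F_0|$. By Lemma 2, $|\hat v-v|\le(k_0-1)h$ for a fixed integer $k_0$. By monotonicity, $\hat F-F_0$ on $I_k$ is at most $\hat F(\hat v)-F_0(v)+Ch$ for any $v\in I_{k+k_0}$. The corresponding lower bound holds with $I_{k-k_0}$.

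For cells in $[a,b]$ at distance at least $2h\log n$ from its ends, Condition 2 gives $\nu(I_{k+i})\asymp\nu(I_k)$ for $|i|\le\log n$. Averaging with respect to $Q$ therefore yields $\sum\nu(I_k)N_k^2\le C$ over these cells.

We have
$$\hat\pi_j-\hat F(t_j)=\sum_l\hat p_l\Big\{1(l<j)-\sum_{i>l}b_{m+1,i}(t_j)\Big\},$$
and by (6) the braces are at most $Ce^{-|t_l-t_j|/h}$ in modulus. Again by (6), for a fixed $k_1$,
$$\sum_{t_l\in I_k}\hat p_l\le2\{\hat F((k+k_1)h)-\hat F((k-k_1)h)\}.$$
Consequently, for $t_j\in I_k$,
$$|\hat\pi_j-F_0(t_j)|\le hN_k^*,\qquad N_k^*=C\sum_{|i|\le\log n}e^{-|i|}(1+N_{k+i}).$$
Moreover $\sum'\nu(I_k)N_k^{*2}\le C$, where $\sum'$ runs over the cells at distance at least $4h\log n$ from the ends.

For $B\ge1$, clip $\hat\pi_j$ to $[F_0(t_j)-Bh,F_0(t_j)+Bh]$. This gives a sieve element $\tilde F\in F^\sharp+\mathcal G_B$. Put $\tilde r=r_{\hat\gamma,\tilde F}$ and $z=\hat r-\tilde r$, and note that $\|\tilde r\|_\infty\le CBh$. Use Cauchy–Schwarz within $6h\log n$ of the ends and (6) elsewhere. For bounded $B$ this gives
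$$P|z|\le Ch{\sum}'\nu(I_k)(N_k^*-B)_++o(h).$$
Since $\sum_{B=1,2,4,\dots}B(x-B)_+\le2x^2$, one of the first $\lceil C/\eta\rceil$ powers of two satisfies $BP|z|\le\eta h$. Choose this $B$.

Strong concavity of the logarithm gives
$$\log(1+\hat r)-\log(1+\tilde r)\le\varphi:=z/(1+\tilde r)-cz^2.$$
Here $|\varphi|\le C|z|$, and $P\varphi\le C\eta h^2-c\|z\|^2$ because $Pz=0$. Lemma 3 and the maximizing property of the estimator now give
$$\|\hat r-\tilde r\|^2\le C\eta^{1/12}h^2,\qquad0\le\mathbb P_n\log\frac{1+\hat r}{1+\tilde r}\le C\eta^{1/12}h^2.\tag{7}$$

*Step 2: the limit on blocks.* Fix $L\ge B\ge1$ and $\lambda>0$. Cover a small neighborhood of $[a,b]$ by consecutive blocks $J=(v_J,v_J+Lh]$. Let $\bar g$ denote the blockwise Lebesgue mean of $g$, and put
$$M_{\delta,\lambda}(g)=\mathbb P_n\mathsf A[g(v_\delta)]-\frac\lambda2\int wg^2,\qquad Y_B(\delta,\lambda)=\sum_J\max_{g\in\mathcal G_B}M_{\delta,\lambda}(g1_J).$$
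Let $\sigma_v=\sqrt{v(1-v)/c_0}$ if $\rho=3/2$, and $\sigma_v=0$ if $\rho<3/2$. We claim that, uniformly in $|\delta|\le Ch$,
$$h^{-2}Y_B(\delta,\lambda)\to\Gamma_{B,L}(\lambda):=\int_a^b\kappa\,\Psi_{\kappa B/f_0,\,\kappa L}(\kappa\sigma_v,\lambda)\,dv,\tag{8}$$
$$\sup_{|g|\le Bh}\big|\mathbb P_n\mathsf A[\bar g(v_\delta)]\big|\le CBL^{-1/2}h^2.\tag{9}$$

One observation changes $Y_B$, or the supremum in (9), by at most $CBh/n$. Both are therefore within $o(h^2)$ of their means, simultaneously on a grid of mesh $1/(mn^2)$ for $\delta$. Passing to $\delta$ between grid points costs $o(h^2)$. Indeed, members of $\mathcal G_B$ are $O(m)$-Lipschitz, and by a binomial tail bound at most $\log^2n$ observations change block. The mean of the supremum in (9) is at most $CBh(Lh)^{-1}\sqrt{Lh/n}$, which proves (9). For (8) it suffices to find the limit of the mean along any nonrandom sequence $\delta_n\to0$.

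For the block containing $v$, put $G(s)=g(v_J+hs)/h$ and
$$W_n(s)=h\sum_{i,l}\xi_{il}1\{v_J<V_{il}e^{-\delta_n^\top X_i}\le v_J+hs\}.$$
Then
$$nM_{\delta_n,\lambda}(g1_J)=\int_0^LG\,dW_n-\frac\lambda2\int_0^Lw(v_J+hs)G(s)^2ds.$$
The analogue $w_n$ of $w$ for the shifted examination times is bounded and tends to $w$ in $L^1$. Every subsequence thus has a further subsequence along which, for almost every $v$, both $w_n(v_J+h\,\cdot)$ and $w(v_J+h\,\cdot)$ tend to $w(v)$ in $L^1[0,L]$.

A subject has at most one examination in a block. Given the design, $W_n$ is therefore a partial sum process of independent centered terms of size $O(h)$. The invariance principle gives $W_n\Rightarrow\sqrt{w(v)}\,W$, and Doob's inequality bounds $\mathrm E\sup W_n^2$ uniformly in $v$ and $n$.

The rescaled functions $G$ have bounded supremum and variation. Their class converges, in the Hausdorff distance of $L^2[0,L]$, to
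$$\{\varphi_{\sigma_v}*e:\ |e|\le B,\ f_0(v)s+e(s)\text{ nondecreasing}\}.$$
In one direction, apply Helly's theorem to the rescaled coefficients and the central limit theorem to the binomial weights. In the other, given $e$, use the coefficients $(1-\eta_n)h\,e(s_j)$, where $s_j$ is $(t_j-v_J)/h$ clipped to $[-h^{-1/2},h^{-1/2}]$. These are admissible if $\eta_n\to0$ slowly enough, by continuity of $f_0$.

By the continuity property in Section 5.1, the block maximum converges in distribution, and by Doob's bound also in mean. The substitution $s\mapsto\kappa s$, $G\mapsto\kappa G/f_0(v)$ identifies its limiting mean as $L$ times the integrand in (8). Dominated convergence in $v$ proves (8). Dominated and monotone convergence then give
$$\lim_{B\to\infty}\lim_{L\to\infty}\Gamma_{B,L}(\lambda)=\Gamma(\lambda):=\int_a^b\kappa\,\Psi(\kappa\sigma_v,\lambda)\,dv.$$

*Step 3: an upper bound for the likelihood.* Let $g\in\mathcal G_B$, $|\delta|\le Ch$ and $r=r_{\gamma,F^\sharp+g}$. Put $u_\delta=F^\sharp(v_\delta)-F_0(v)$, which equals $-\delta^\top xvf_0(v)+o(h)$. Uniformly in $g$ and $\delta$,
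$$\|r\|^2=\int w(g-\bar g)^2+\|\mathsf A[\bar g(v_\delta)+u_\delta]\|^2+o(h^2).\tag{10}$$

To prove (10), condition on $\Delta$, $X$, the index of the interval containing $T$, and the blocks containing the shifted examination times. Making those times independent and uniform on their blocks changes the joint law by $o(1)$ in total variation. This follows from $L^1$ continuity of dilation and $L^1$ convergence of block averages. As $r=O(h)$, the change costs $o(h^2)$. Under this conditioning, $\xi_l$ is constant up to $o(1)$ and $u_\delta$ is constant up to $o(h)$. So (10) is the decomposition into conditional variance and squared conditional mean.

By Lemma 3 applied to $r^2$,
$$\mathbb P_n\log(1+r)=\mathbb P_nr-\tfrac12\|r\|^2+o(h^2).$$
Hoeffding's inequality on a grid gives $\mathbb P_n\mathsf Au_\delta=o(h^2)$. On each block, $g-\bar g$ agrees with a member of $\mathcal G_{2B}$. Hence (9) and (10) bound $\mathbb P_nr-\frac\lambda2\|r\|^2$ by $Y_{2B}(\delta,\lambda)+CBL^{-1/2}h^2+o(h^2)$. Since $L$ is arbitrary, for each fixed $B$ we have, uniformly,
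$$\mathbb P_n\log(1+r)\le\{\Gamma(\lambda)+o(1)\}h^2+\frac{\lambda-1}2\|r\|^2.\tag{11}$$

*Step 4: a lower bound for the likelihood.* Let $g_J$ attain the block maxima in $Y_B(0,1)$, and put $g^\dagger=\sum_Jg_J1_J$. The function $g^\dagger-\bar g^\dagger$ competes in $Y_{2B}(0,1)$. By (8), (9) and $L^1$ convergence of the block means of $w$,
$$\frac12\int w(\bar g^\dagger)^2\le\{\Gamma_{2B,L}(1)-\Gamma_{B,L}(1)+CBL^{-1/2}+o(1)\}h^2.$$

We now join the pieces. For $t_j\in J$, let $e_j$ be the $j$th coefficient of $g_J$, clipped to have modulus at most $(\min f_0)\,\mathrm{dist}(t_j,\partial J)$. Put $e_j=0$ outside the blocks. Within $J$, the sequence $F_0(t_j)+e_j$ is a median of three nondecreasing sequences, and it lies between the values of $F_0$ at the ends of $J$. Hence $g=\sum_je_jb_{m+1,j}$ belongs to $\mathcal G_B$, and $F^\sharp+g$ is in the sieve.

Within a block, clipping acts only at distance at most $CBh$ from the ends. By (6), $\int|g-g^\dagger|\le C_Bh/L$. Both functions have total variation at most $2+CB/L$. Lemma 3 therefore gives
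$$|M_{0,1}(g)-M_{0,1}(g^\dagger)|\le C_BL^{-1/12}h^2.$$
By (10) and (4), $\|r_{\gamma_0,F^\sharp+g}\|^2\le\int wg^2+C\int w\bar g^2+o(h^2)$. Also $\int w\bar g^2\le\int w(\bar g^\dagger)^2+C_Bh^2/L$. Letting $n$, then $L$, then $B$ tend to infinity, we obtain
$$\liminf_{n\to\infty}h^{-2}\,\mathbb P_n\log(1+\hat r)\ge\Gamma(1).\tag{12}$$

*Step 5: conclusion.* For fixed $\eta$, the number $B$ in Step 1 takes finitely many values, so (11) applies to $\tilde r$. Combine (7), (11) and (12), and let $\eta\to0$. For each rational $\lambda>0$,
$$\liminf_{n\to\infty}\frac{\lambda-1}2\,h^{-2}D^2\ge\Gamma(1)-\Gamma(\lambda).$$
Letting $\lambda\to1$ from both sides gives $h^{-2}D^2\to-2\Gamma'(1)=\int_a^b\kappa\,\Phi(\kappa\sigma_v)\,dv$. Together with Proposition 1, this proves (i) and (ii). ∎

### 5.4 Proof of Theorem 2(iii)

Now $\rho>3/2$, so $K\varepsilon\le n^{-c}$. Put $K_*=\sqrt{m\log(n/m^{3/2})}\asymp K$. We must prove $nD^2\sim\omega K_*$.

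Apply Lemma 1(a) to the approximant of degree $\lfloor k^2/\log^2k\rfloor$ in (A.2). After normalization we get polynomials $q_k$ of degree at most $k$, with integral one and $\|q_k-f_0\|_\infty\le C(\log k/k)^\rho$. Let $f^\circ=q_k$, where $k$ is the largest power of two not exceeding $\sqrt m$, and put $F^\circ(t)=\int_0^tf^\circ$. Telescoping over powers of two, with the Bernstein and Markov derivative inequalities, gives
$$\|f^\circ-f_0\|_\infty=\tilde O(n^{-1/2}),\qquad|(f^\circ-q_{2^l})'(t)|\le\eta_l\{t(1-t)+1/m\}^{-1/2}\tag{13}$$
for $2^l\le\sqrt m$, where $\eta_l\to0$ as $l\to\infty$. Thus $|f^{\circ\prime}|\le CK$ on $[0,1]$, and $|f^{\circ\prime}|\le C$ near $[a,b]$.

The degree-$m$ Bernstein coefficients of $f^\circ$ are bounded away from zero. Indeed, those of a fixed $q_{2^l}$ are $q_{2^l}(j/m)+O(1/m)$, and Lemma 1(b) bounds those of the difference by $C\|f^\circ-q_{2^l}\|_\infty$.

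The next lemma also serves for Theorem 4. If $\rho_0=0$, let $g=\hat F-F^\circ$. If $\rho_0>0$, let $g$ be the polynomial $\hat f-f^\circ$, let $\nu$ now denote Lebesgue measure on $[0,1]$, and let $Q=H\otimes\nu$. Cut the support of $\nu$ into $K$ cells $I$ of equal angular length. Put $R=\lceil\log^2n\rceil$, and let $I^*$ be $I$ enlarged by $|I|/R^2$ on each side. Let $\mathcal P$ be the space of functions that are polynomials of degree at most $R$ on each cell.

**Lemma 4.** *The function $g$ is at negligible uniform distance from $\mathcal P$, and $\|q\|_\infty=\tilde O(K)\|q\|_{L^2(\nu)}$ for $q\in\mathcal P$. If $v\in I$, then $\hat v\in I^*$. There are numbers $M_I$ such that*
$$|g|+|I||g'|\le M_I\text{ on }I^*,\qquad\sum_I\nu(I)M_I^2=\tilde O(\varepsilon^2),\qquad\max_IM_I\le n^{-c}.\tag{14}$$

*Proof.* If $t_0$ is the center of $I$, then $|I|^2\le Ct_0(1-t_0)/K^2$. For complex $t$ with $|t-t_0|\le4|I|$,
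$$|t|+|1-t|\le1+\frac{|t-t_0|^2}{2t_0(1-t_0)}\le1+C/K^2.$$
Hence $|g(t)|\le Cm$ on this disc. By Cauchy's estimates, the Taylor polynomial $q_I$ of degree $R$ approximates $g$, together with its derivative, on $I^*$ with negligible error.

By Markov's inequality, a polynomial of degree $R$ has at least half its maximum modulus over $I$ on some subinterval of length $|I|/(4R^2)$. The middle third of that subinterval has $\nu$-measure at least $cR^{-4}\nu(I)$. Since $\nu(I)\ge cK^{-2}$, the norm inequality on $\mathcal P$ follows.

Lemma 2 gives $|\hat\delta|=\tilde O(\varepsilon)$ if $\rho_0=0$, and $|\hat\delta|=\tilde O(\varepsilon^2)$ if $\rho_0>0$. In either case $|\hat v-v|=o(|I|/R^2)$. So $\hat v\in I^*$, and $\hat v$ stays in the subinterval when $v$ is in its middle third. Lemma 2 and (13) also give
$$\int\min\{g(\hat v)^2,1\}\,1(\hat v\le1)\,dQ=\tilde O(\varepsilon^2).$$
For $\rho_0>0$ this uses $(\sqrt x-\sqrt y)^2\ge c\min\{(x-y)^2,1\}$, valid for bounded $y$.

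It follows that $\sum_I\nu(I)\min(\sup_Iq_I^2,1)=\tilde O(\varepsilon^2)$. Each minimum is then $\tilde O(K^2\varepsilon^2)\le n^{-c}$, so the truncation at one is inactive. The Chebyshev and Markov inequalities bound $|q_I|+|I||q_I'|$ on $I^*$ by $CR^2\sup_I|q_I|$. This proves (14). ∎

Return to $\rho_0=0$. For $v\in I$,
$$|\hat F(\hat v)-\hat F(v)+\hat\delta^\top xvf_0(v)|\le C|\hat\delta|\,(KM_I+\|f^\circ-f_0\|_\infty+|\hat\delta|).$$
Consequently
$$\|\hat r\|_\infty\le n^{-c},\qquad\|\hat r\|=\tilde O(\varepsilon),\qquad\|\hat r-\hat\delta^\top\dot\ell-\mathsf A(\hat F-F_0)\|=\tilde O(K\varepsilon^2).\tag{15}$$

**Lemma 5.** *Let $\mathcal V$ be a nonrandom space of centered functions, of dimension $O(K)$, on which $\|u\|_\infty=\tilde O(K)\|u\|$. For an orthonormal basis $(u_j)$ put $\zeta=\sum_j(\mathbb P_nu_j)u_j$. Then $n\|\zeta\|^2=\dim\mathcal V+o(K)$.*

*Suppose also that a random $r=r_{\gamma,F}$, with $F$ in the sieve, satisfies $\|r\|_\infty\le n^{-c}$, $\|r\|=\tilde O(\varepsilon)$ and $\mathrm{dist}(r,\mathcal V)\le n^{-c}\varepsilon$. Then*
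$$2\mathbb P_n\log(1+r)=\|\zeta\|^2-\|r-\zeta\|^2+o(\varepsilon^2).$$

*Proof.* The variable $S=n\|\zeta\|$ is the supremum of $n\mathbb P_nu$ over the unit ball of $\mathcal V$, and $\mathrm ES^2=n\dim\mathcal V$. Let $M=\tilde O(K)$ be the uniform bound on that ball. Talagrand's (1996) inequality gives
$$\Pr(|S-\mathrm ES|>x)\le C\exp\{-cx^2/(n+M\,\mathrm ES+Mx)\}.$$
Since $M\,\mathrm ES\le n$, we obtain $\mathrm{Var}(S)=O(n)$ and $S=\sqrt{n\dim\mathcal V}+O(\sqrt n\log n)$.

Let $u$ be the projection of $r$ on $\mathcal V$, and put $\varphi=\log(1+r)-u$. Then $\|\varphi\|\le n^{-c}\varepsilon$ and $\|\varphi\|_\infty\le n^{-c}$. By (5),
$$\mathbb P_n\varphi=P\log(1+r)+o(\varepsilon^2)=-\tfrac12\|r\|^2+o(\varepsilon^2).$$
Finally $\mathbb P_nu=P(\zeta r)$, which gives the expansion. ∎

Fix a small $\eta>0$. We apply Lemma 5 to two spaces of nearly equal dimension. Constants multiplying $\eta$ do not depend on $\eta$.

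*The inner space.* The angular image of $[a,b]$ has length $\pi\omega$. Put $l=\pi\omega-\eta$, and choose a smooth $\chi$ supported in its interior with $\sum_{i\in\mathbb Z}\chi^2(\phi+il)=1$. Let $\mathcal G^-$ consist of the functions $G=\chi q$, where $q$ is a real $l$-periodic trigonometric polynomial with frequencies at most $(1-2\eta)K_*$. Its dimension is at least $\omega K_*-C\eta K$. Since $\int G^2d\phi=\int_0^lq^2$, (4) gives
$$\|G^{(j)}\|_\infty\le C_\eta K^{j+1/2}\|\mathsf AG\|,\qquad j=0,1,2.$$

For the space $\mathsf A\mathcal G^-$ write $\zeta=\mathsf AG^*$. Each value $G^{*\prime}(t)$ is an average of centered variables with variance $O(K^3)$ and bound $O(K^2)$. Bernstein's inequality on a grid of mesh $1/n$ gives $\|G^{*\prime}\|_\infty=\tilde O(K\varepsilon)$.

As in Lemma 1(c), the cosine series of $G^*$ has a negligible tail beyond degree $(1-\eta)K_*$, and so does its derivative. Truncate there and subtract a negligible linear function, obtaining a polynomial $\tilde G$ with $\tilde G(0)=\tilde G(1)=0$. By Lemma 1(b), the Bernstein coefficients of $\tilde G'$ are
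$$\tilde O(K\varepsilon)\,(n/m^{3/2})^{(1-\eta)/2}\to0.$$
So $F^\circ+\tilde G$ is in the sieve. Lemma 5 at $(\gamma_0,F^\circ+\tilde G)$ gives
$$2n\,\mathbb P_n\log(1+\hat r)\ge\omega K_*-C\eta K.\tag{16}$$

*The outer space.* Split $[a,b]$ into two end intervals of angular length $\eta$ and a middle interval $J_1$. By Lemma 1(a), $g$ is uniformly within $n^{-2}$ of a polynomial of degree $3K$. By Lemma 1(c), it is approximated on the end intervals within $2n^{-2}$ by a nonrandom space of dimension at most $C\eta K$.

Choose closed intervals $J_1\subset J_2\subset J_3\subset(a,b)$, each in the interior of the next. By (14), $\int_{J_3}\hat f^2=O(1)$. Let $f_1$ be the part of the mixture $\hat f$ with $j/m\in J_2$. Then $0\le f_1\le\hat f$. By Hoeffding's inequality, $\hat f-f_1$ is negligible on $J_1$ and $f_1$ is negligible outside $J_3$. Thus Lemma 1(a), with $k=\lceil(1+\eta)K_*\rceil$, gives
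$$\int(f_1-\Pi_kf_1)^2d\phi=O(e^{-k^2/m}).$$

The function $(f_1-\Pi_kf_1)\sin\phi$ has no frequency below $k$. It therefore has a primitive whose squared $L^2(d\phi)$ norm is $O(k^{-2}e^{-k^2/m})\le n^{-c}\varepsilon^2$. Since $dt=\frac12\sin\phi\,d\phi$, the function $g$ is within $n^{-c}\varepsilon$, in $L^2(J_1)$, of a bounded polynomial of degree $k+1$.

Apply Lemma 1(c) on $J_1$ and combine the three intervals. Then $g$ is within $n^{-c}\varepsilon$, in $L^2(\nu)$, of a nonrandom space $\mathcal G^+$ of dimension at most $\omega K_*+C\eta K$. By Lemma 4 we may replace $\mathcal G^+$ by its orthogonal projection on $\mathcal P$.

Let $\mathcal V^+$ be spanned by $\mathsf A\mathcal G^+$ and the components of $\dot\ell$. Condition 2 and (4) give, for every $G\in L^2(\nu)$,
$$\|\delta^\top\dot\ell+\mathsf AG\|^2\ge c\int_{a_0}^{b_0}\!\!\int\{\delta^\top xvf_0(v)-G(v)\}^2dH_0(x)\,dv\ge c|\delta|^2.\tag{17}$$
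With Lemma 4, this shows that $\mathcal V^+$ satisfies the hypotheses of Lemma 5. By (13) and (15), so does $\hat r$. Let $\zeta^+$ be the element $\zeta$ for this space. Comparing the expansion with (16) yields
$$\big|n\|\zeta^+\|^2-\omega K_*\big|\le C\eta K,\qquad n\|\hat r-\zeta^+\|^2\le C\eta K.\tag{18}$$
Letting $\eta\to0$ proves (iii). ∎

### 5.5 Proof of Theorem 3

Positive definiteness follows from (17). Since $\rho>2$, we have $K\varepsilon^2\le n^{-1/2-c}$.

Extend $\psi^*$ by zero and put $k=\lceil\tau K\rceil$ for a small $\tau>0$. Convolve it, in the angle, with $k\chi(k\,\cdot)$, where $\chi$ is an even Schwartz function with integral one and spectrum in $[-1,1]$. The result is a polynomial of degree at most $k$ that is negligible near 0 and 1. Subtracting a linear function gives $\psi$ with
$$\psi(0)=\psi(1)=0,\quad\|\psi\|_\infty\le C,\quad\|\psi'\|_\infty\le CK,\quad\|\psi-\psi^*\|_{L^2(\nu)}^2\le C/K.$$
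The last bound holds because bounded variation makes the $L^1$ error $O(1/k)$.

Put $\Lambda=Kn^{3\tau^2}$, with $\tau$ so small that $\Lambda\varepsilon^2\le n^{-1/2-c}$. By Lemma 1(b), $F^\circ-u^\top\psi/\Lambda$ is in the sieve for every unit vector $u$. By convexity of the sieve, the path
$$\big(\hat\gamma+su,\ \hat F-s\Lambda g-su^\top\psi\big)$$
is feasible for small $s\ge0$. The derivative of the likelihood along it is nonpositive at zero. Writing $\hat s=-\mathsf A[x\hat v\hat f(\hat v)+\psi(\hat v)]$, we conclude that
$$\Big|\mathbb P_n\frac{\hat s}{1+\hat r}\Big|\le\Lambda\Big|\mathbb P_n\frac{\mathsf A[g(\hat v)]}{1+\hat r}\Big|=\tilde O(\Lambda\varepsilon^2)=o(n^{-1/2}).$$
Here we used (5), (14), (15), and the identity $P\{\varphi/(1+\hat r)\}=-P\{\varphi\hat r/(1+\hat r)\}$ for centered $\varphi$.

Let $s_n=\dot\ell-\mathsf A\psi$, which is bounded. By (13)–(15), the difference $\hat s/(1+\hat r)-s_n$ has $L^2(P)$ norm $\tilde O(K\varepsilon)$ and supremum $O(K)$. Applying (5) and the same identity gives
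$$\mathbb P_ns_n=P(s_n\hat r)+o(n^{-1/2}).$$
Write $s_n=\ell^*+z$. The function $z=\mathsf A(\psi^*-\psi)$ is nonrandom, bounded and centered, with $\|z\|\le CK^{-1/2}$. Hence $\mathbb P_nz=o(n^{-1/2})$. By (15) and orthogonality, $P(\ell^*\hat r)=\mathcal I\hat\delta+o(n^{-1/2})$.

It remains to bound $P(z\hat r)$. Let $z^+$ be the componentwise projection of $z$ on $\mathcal V^+$. Then $P(z\zeta^+)=\mathbb P_nz^+$, which is $o(n^{-1/2})$ by Bernstein's inequality. By (18),
$$|P\{z(\hat r-\zeta^+)\}|\le CK^{-1/2}\sqrt{\eta K/n}=C\sqrt{\eta/n}.$$
Since $\eta$ is arbitrary, $P(z\hat r)=o(n^{-1/2})$, and the expansion follows. The central limit theorem and the multivariate Hartman–Wintner law give the other assertions. ∎

### 5.6 Proof of Theorem 4

By Lemmas 2 and 4, $|\hat\delta|=\tilde O(\varepsilon^2)=o(1/m)$ and $\|\hat f-f_0\|_\infty\to0$. From (13) and (14) we get $D_0^2=\tilde O(\varepsilon^2)$, since the region $\hat v>1$ contributes only $O(|\hat\delta|)$. We also get $\|\hat F-F_0\|_\infty=\tilde O(\varepsilon)$, which bounds the censored terms. This proves the assertion about $D^2$.

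The maximized likelihood is positive, so
$$\log T_i^0\le\hat\delta^\top X_i\quad\text{whenever }\Delta_i=0.\tag{19}$$
These constraints also hold at $\delta=0$, and hence on the segment from $0$ to $\hat\delta$. On that segment put $t_i=T_i^0e^{-\delta^\top X_i}$. With $\hat p$ fixed, the exact observations contribute
$$-\frac1n\sum_{\Delta_i=0}X_i\{1+t_i\hat f'(t_i)/\hat f(t_i)\}$$
to the gradient of the average loglikelihood.

Each cell contains at most $Cn|I|$ of the $T_i^0$. By (14),
$$\frac1n\sum_{\Delta_i=0}|g'(t_i)|\le C\sum_IM_I\le C\Big(\sum_I|I|M_I^2\Big)^{1/2}\Big(\sum_I|I|^{-1}\Big)^{1/2}=\tilde O(K\varepsilon)\to0.$$
Let $q=q_{2^l}$ be fixed. By (13) and the strong law, the average of $|(f^\circ-q)'(t_i)|$ is eventually at most $C\eta_l$. Also $\int_0^1\{f_0(t)+tq'(t)\}dt=q(1)$.

Letting $n$ and then $l$ tend to infinity shows that the exact contribution tends to $-\rho_0f_0(1)\mathrm EX$, uniformly on the segment. The censored contribution is $\mathbb P_n\dot\ell+o(1)$, which tends to zero. The likelihood at $(\hat\gamma,\hat p)$ is at least that at $(\gamma_0,\hat p)$, so
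$$\hat\delta^\top\mathrm EX\le o(|\hat\delta|).$$

By (A.1) and compactness of the unit sphere, there are $c>0$ and finitely many sets $\mathcal X_j$ of positive probability with the following property. Every unit vector $u$ satisfies $u^\top(x-\mathrm EX)\le-2c$ throughout one of them. Hence $\hat\delta^\top x\le-c|\hat\delta|$ on some $\mathcal X_j$, and (19) gives
$$c|\hat\delta|\le Z_n:=\max_j\min\{-\log T_i^0:\ i\le n,\ \Delta_i=0,\ X_i\in\mathcal X_j\}.$$
Since $f_0$ is bounded below, $\Pr(Z_n>x)\le Ce^{-cnx}$ for $0<x\le1$. Thus $Z_n=O_P(1/n)$. The sequence $Z_n$ is nonincreasing, so Borel–Cantelli along $n=2^k$ gives $Z_n=O(\log\log n/n)$ almost surely. ∎
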